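# Uniformity in $k$ in the Donsker theorem for random measures linked to extreme value theory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bobbia, Dombry and Varron proved a Donsker theorem for the empirical measure of the $k_n$ observations lying beyond a random threshold, and asked for a version that is uniform in $k$. We study all the measures with $k\le k_n$ jointly. If the observations are not renormalized by the threshold, their envelope condition and tightness at $k=k_n$ imply tightness uniformly in $k$. For arbitrary renormalizations, we assume that the class is Donsker and pregaussian uniformly over the thresholds, and that its envelope has bounded moments of some order $p>2$. Asymptotic equicontinuity in $k$ then holds if and only if it holds for a Gaussian counterpart and the largest summand is negligible. For asymptotically Pareto densities the Gaussian condition becomes an explicit entropy condition. It can fail for a single bounded function.

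## 1 Introduction and results

Let $\mathcal F$ be a class of real measurable functions on a measurable space $(\mathfrak X,\mathcal X)$. We write $P(f):=\int f\,dP$ and $\|\psi\|_{\mathcal F}:=\sup_{f\in\mathcal F}|\psi(f)|$. Many estimators in extreme value theory and nearest neighbor regression are functionals of the empirical measure of the $k$ observations lying beyond a threshold. These observations are often first renormalized by the threshold.

Deterministic thresholds are covered by the theory of local empirical processes [10, 18]. Bobbia, Dombry and Varron [5] handled random thresholds by conditioning, and obtained a Donsker theorem whose entropy condition bears on $\mathcal F$ alone. Their number $k=k_n$ is deterministic, whereas in practice it is chosen from the data. At the end of their Section 2.4 they therefore raise the problem of making the theorem uniform in $k$.

Limit theorems with varying $k$ are known for particular statistics, such as sums of concomitants [3, 17], nearest neighbor estimators [4] and the Hill estimator [14]. For classes of functions, the closest work we know is that of Portier [16] (see also [1]). Under a local bracketing condition and with a positive continuous design density, his proof gives convergence of the nearest neighbor process jointly in the function and the radius. As in [8, 11], the method controls an empirical process indexed by an overclass that incorporates all the thresholds. This yields sufficient conditions.

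Our main result, Theorem 2, gives necessary and sufficient conditions for an arbitrary measurable renormalization. It assumes only that the fixed-$k$ theorem holds uniformly over the thresholds and that the envelope has moments of order $p>2$. It shows that the hypotheses of [5] do not imply uniformity in $k$. It also shows that uniformity can hold when the overclass is not even Glivenko–Cantelli.

### 1.1 The probabilistic model

Let $E$ be a separable metric space, and let $\mathbf U_n$ converge in law in $E$ to a variable $\mathbf U$ with support $E_0$. Let $\mathfrak Z$ be a measurable space, and $u\mapsto\Pi_u$ a Markov kernel from $E$ to $\mathfrak Z\times(0,1)$ whose second marginal is always uniform. Let $(u,z,t)\mapsto\phi_u(z,t)$ be measurable from $E\times\mathfrak Z\times(0,1]$ to $\mathfrak X$. Throughout, $m:=k_n\to\infty$.

**Nested conditional empirical measure assumption.** Given $\mathbf U_n=u$, the variables $\xi_i=(Z_i,V_i)$, $1\le i\le m$, are i.i.d. with law $\Pi_u$.

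Let $\xi_{(i)}=(Z_{(i)},V_{(i)})$ be the sample ordered by increasing $V_i$, and put $V_{(m+1)}:=1$. The *thresholds* form the set $T_n:=\{V_1,\dots,V_m,1\}$. Let $\mathbf P_{u,t}$ be the law, under $\Pi_u$, of $\phi_u(Z,t)$ given $V<t$. For $1\le k\le m$ define
$$\mathbb P_{n,k}:=\frac1k\sum_{i=1}^k\delta_{\phi_{\mathbf U_n}(Z_{(i)},V_{(k+1)})},\qquad \mathbf Q_{n,k}:=\mathbf P_{\mathbf U_n,V_{(k+1)}}.$$
Given $(\mathbf U_n,V_{(k+1)})$, the measure $\mathbb P_{n,k}$ is distributed as the empirical measure of $k$ independent draws from $\mathbf Q_{n,k}$. It therefore satisfies the conditional empirical measure assumption of [5]. Conversely, every model of [5] arises in law as $\mathbb P_{n,m}$: take $V$ independent of $Z$ and $\phi_u(z,t)=z$.

### 1.2 Indexing by a class of functions

We assume that $\mathcal F$ is pointwise measurable, with countable separant $\check{\mathcal F}$. Gaussian suprema are taken over $\check{\mathcal F}$. The envelope $F:=\sup_{f}|f|\vee1$ is assumed square integrable under each $\mathbf P_{u,t}$. Put $S_0:=0$ and
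$$S_k:=k(\mathbb P_{n,k}-\mathbf Q_{n,k}),\qquad \mathbb G_{n,k}:=\frac{S_k}{\sqrt k},\qquad \mathbb K_n(t,f):=\frac{S_{\lfloor mt\rfloor}(f)}{\sqrt m},\quad t\in[0,1].$$
With $N$ denoting covering numbers, consider the conditions
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P\big(\mathbf P_{\mathbf U_n,t}(F^2\mathbb 1_{\{F>M\}})>\epsilon\big)=0\quad\text{for all }\epsilon>0,\tag{1}$$
$$\int_0^1\sup_Q\sqrt{\log N(\epsilon\|F\|_{Q,2},\mathcal F,\|\cdot\|_{Q,2})}\,d\epsilon<\infty.\tag{2}$$
Theorem 2 of [5] assumes (1) for $t=1$, (2), and continuity of $u\mapsto\mathbf P_{u,1}$ at the points of $E_0$, uniformly over the functions $f$, $f^2$ and $(f-g)^2$ with $f,g\in\mathcal F$. It concludes that $\mathbb K_n(1,\cdot)=\mathbb G_{n,m}$ converges in $\ell^\infty(\mathcal F)$ to a tight mixture of Brownian bridges. We study the whole process $\mathbb K_n$.

Define
$$h_{u,t,f}(z,v):=\big(f(\phi_u(z,t))-\mathbf P_{u,t}(f)\big)\mathbb 1_{\{v<t\}},\qquad \Gamma_u(s,f;t,g):=\Pi_u(h_{u,s,f}h_{u,t,g}),$$
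with $h_{u,0,f}:=0$. The following condition serves only to identify the limit.

**(C)** For fixed $s,t,f,g$, the map $u\mapsto\Gamma_u(s,f;t,g)$ is continuous at each point of $E_0$. For $u\in E_0$, this covariance is continuous in $(s,t)\in(0,1]^2$.

We say that *the Donsker theorem holds uniformly in $k$* if $\mathbb K_n$ converges in law in $\ell^\infty([0,1]\times\mathcal F)$ to a tight process $\mathbb K_{\mathbf U}$ with two properties. Its finite dimensional laws are mixtures over $\mathbf U$ of centered Gaussian laws with covariance $\Gamma_{\mathbf U}$, and $t\mapsto\mathbb K_{\mathbf U}(t,\cdot)$ is almost surely continuous in $\ell^\infty(\mathcal F)$.

For $T\subset[0,1]$ write
$$\omega_T(\psi,\delta):=\sup\{\|\psi(s,\cdot)-\psi(t,\cdot)\|_{\mathcal F}:\ s,t\in T,\ |s-t|\le\delta\}.$$
Call $R_n(\delta)$ *negligible* if $\lim_{\delta\downarrow0}\limsup_n\mathbb P(R_n(\delta)>\epsilon)=0$ for all $\epsilon>0$. Uniformity in $k$ comes down to a condition of Anscombe's type [2]:

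**(A)** $\omega_{[0,1]}(\mathbb K_n,\delta)$ is negligible.

**Proposition 1.1** *Assume (C). Assume that, for each $t\in(0,1]$, (1) holds and $\mathbb K_n(t,\cdot)$ is asymptotically tight. Then the Donsker theorem holds uniformly in $k$ if and only if (A) holds.*

### 1.3 Donsker theorems that are uniform in $k$

Let $\mathcal P:=\{\mathbf P_{u,t}:u\in E,\ 0<t\le1\}$, and let $\alpha_{k,P}$ be the usual empirical process of $k$ independent draws from $P$. Put $\rho_P(f,g)^2:=\operatorname{Var}_P(f-g)$ and
$$\mathcal F_{\delta,P}:=\{f-g:\ f,g\in\mathcal F,\ \rho_P(f,g)<\delta\},\qquad w_k(\delta):=\sup_{P\in\mathcal P}\mathbb E\|\alpha_{k,P}\|_{\mathcal F_{\delta,P}}.$$

**(D1)** $\sup_{P\in\mathcal P}P(F^p)<\infty$ for some $p>2$.

**(D2)** $\sup_{P\in\mathcal P}N(\epsilon,\mathcal F,\rho_P)<\infty$ for all $\epsilon>0$, and $\lim_{\delta\downarrow0}\limsup_kw_k(\delta)=0$.

Given (D1), condition (D2) says that $\mathcal F$ is Donsker and pregaussian uniformly in $P\in\mathcal P$. It follows from (2), and also from a bracketing integral condition uniform over $\mathcal P$. See [19, Theorems 2.8.2–2.8.4], and use (I1) below to pass from probabilities to means. Both (D1) and (D2) concern one threshold at a time.

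**Theorem 1 (without renormalization)** *Assume that $\phi_u(z,t)$ does not depend on $t$.*

*(i) If (1) holds for $t=1$ and $\mathbb G_{n,m}$ is asymptotically tight, then $\mathbb K_n$ is asymptotically tight and satisfies (A). If (C) holds as well, the Donsker theorem holds uniformly in $k$.*

*(ii) Under (D1) and (D2), $\max_{1\le k\le m}\|\mathbb G_{n,k}\|_{\mathcal F}=O_{\mathbb P}(\sqrt{\log\log m})$.*

For general $\phi$, let $\mathbb W_n$ be a process on $T_n\times\check{\mathcal F}$ which, given $\mathbf U_n$ and the sample, is centered Gaussian with covariance $\Gamma_{\mathbf U_n}$.

**Theorem 2 (a necessary and sufficient condition)** *Assume (D1) and (D2). Then (A) holds if and only if both of the following hold:*

**(G)** *$\omega_{T_n}(\mathbb W_n,\delta)$ is negligible;*

**(J)** *$M_n:=m^{-1/2}\max_{1\le i\le k\le m}F\big(\phi_{\mathbf U_n}(Z_{(i)},V_{(k+1)})\big)\to0$ in probability.*

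*If moreover (C) holds and each $\mathbb K_n(t,\cdot)$ is asymptotically tight, then (G) and (J) together are necessary and sufficient for the Donsker theorem to hold uniformly in $k$.*

**Corollary 1** *Assume (2), and that $\sup_{P\in\mathcal P}P(F>x)=o(x^{-4})$ as $x\to\infty$. Assume that, for some $\beta>1/2$ and $C<\infty$,*
$$\sup_{u,f}\|h_{u,s,f}-h_{u,t,f}\|_{\Pi_u,2}\le C\Big(\log\frac e{t-s}\Big)^{-\beta},\qquad 0<s<t\le1.\tag{3}$$
*Then (A) holds.*

**Remark 1:** Proposition 2.3 shows that neither of (G) and (J) implies the other. Its proof also shows that Corollary 1 fails with $\beta=1/2$, and fails with $O(x^{-4})$ in place of $o(x^{-4})$.

**Remark 2:** Theorem 2 requires more integrability than [5] does. It becomes false if (D1) is replaced by uniform integrability of $F^2$ over $\mathcal P$; see Section 3.6.

**Remark 3:** As in [5], the centering is random. A fixed $\mathbf P_0$ may replace $\mathbf Q_{n,k}$ in $\mathbb K_n$ when $m^{-1/2}\max_{k\le m}k\|\mathbf Q_{n,k}-\mathbf P_0\|_{\mathcal F}\to0$ in probability.

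## 2 Some statistical applications

### 2.1 Thresholds based on ranks and data-driven $k$

Let $(Z_i,Y_i)_{i\le n}$ be i.i.d., with $Y_i$ real. Breaking ties at random as in [5, Section 2.1] gives i.i.d. pairs $(Z_i,R_i)$, where $R_i$ is uniform and $Y_i$ is a nonincreasing function of $R_i$. The measures of interest are
$$\mathbb P_{n,k}=\frac1k\sum_{i:\,R_i<R_{k+1:n}}\delta_{\phi(Z_i,R_{k+1:n})}.$$
Take $\mathbf U_n:=R_{m+1:n}$. Given $\mathbf U_n=u$, the $m$ pairs $(Z_i,R_i/u)$ with $R_i<u$, listed by increasing index, are i.i.d. Their law $\Pi_u$ is that of $(Z,R/u)$ given $R<u$. The model of Section 1.1 thus applies with $\phi_u(z,t)=\phi(z,ut)$. Moreover $\mathbf P_{u,t}=\mathbf P_{ut}$, where $\mathbf P_u$ is the law of $\phi(Z,u)$ given $R<u$.

In this section $m/n\to0$, so $E_0=\{0\}$ and $(\Pi_0,\phi_0)$ describes the limit. After changing the sample on an event of vanishing probability, we may take $E=[0,u_0]$ with $u_0$ as small as needed.

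Suppose that the Donsker theorem holds uniformly in $k$. Let $\hat k\le m$ be any random integer with $\hat k/m\to\tau\in(0,1]$ in probability. Then
$$\mathbb G_{n,\hat k}=\sqrt{m/\hat k}\;\mathbb K_n(\hat k/m,\cdot)\xrightarrow{d}\tau^{-1/2}\mathbb K_0(\tau,\cdot).$$
In the next two subsections this limit is the $\mathbf P_0$-Brownian bridge.

### 2.2 The nearest neighbor rule

Let $Z$ be a response, let $-Y$ be the distance from the covariate to a fixed point, and let $\phi(z,u)=z$.

**Proposition 2.1** *Assume (1) for $t=1$, and that $\mathbb G_{n,m}$ is asymptotically tight. Assume that $\operatorname{Cov}_{\mathbf P_u}(f,g)\to\operatorname{Cov}_{\mathbf P_0}(f,g)$ as $u\to0$ for all $f,g\in\mathcal F$, where $\mathbf P_0(F^2)<\infty$. Then the Donsker theorem holds uniformly in $k$, with limiting covariance $(s\wedge t)\operatorname{Cov}_{\mathbf P_0}(f,g)$.*

**Proof:** Take $\Pi_0:=\mathbf P_0\otimes\mathrm{Leb}$. For $s\le t$ we have $\Gamma_u(s,f;t,g)=s\operatorname{Cov}_{\mathbf P_{us}}(f,g)$. Hence (C) holds and Theorem 1 applies. $\square$

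All these hypotheses follow from those of [5, Theorem 2]. So in the setting where the problem was raised, uniformity in $k$ needs no further assumption.

### 2.3 Peaks over threshold and multivariate regular variation

Let $Z=(Y,\Theta)$, and let $\mathbb P_{n,k}$ be the empirical measure of the pairs $(Y_i-Y_{n-k:n},\Theta_i)$ attached to the $k$ largest $Y_i$. Assume that, for large $y$, the law of $Z$ has the form
$$q(y,\theta)e^{-y}\,dy\,\nu(d\theta),\qquad q(y,\theta)\to c\in(0,\infty)\text{ uniformly in }\theta\text{ as }y\to\infty,\tag{4}$$
where $\nu$ is a probability measure. For a random vector $X$ with tail index $\alpha$, one takes $Y=\alpha\log\|X\|$ and $\Theta=X/\|X\|$. Up to scale this gives the measure of [5, Section 2.3]. Condition (4) holds, for instance, for multivariate Student laws.

Put $\mathbf P_0(dx,d\theta):=e^{-x}\mathbb 1_{\{x>0\}}dx\,\nu(d\theta)$ and
$$f^\circ(x,\theta):=e^{-x/2}\big(f(x,\theta)-\mathbf P_0(f)\big)\mathbb 1_{\{x>0\}},$$
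$$d_f(a,b):=\|f^\circ(\cdot-a,\cdot)-f^\circ(\cdot-b,\cdot)\|_{L^2(dx\otimes\nu)},\qquad I_f(\eta):=\int_0^\eta\sqrt{\log N(\epsilon,[0,1],d_f)}\,d\epsilon.$$

**Proposition 2.2** *Assume (4). Let $\mathcal F$ be $\mathbf P_0$-Donsker, with $\mathbf P_0(F^p)<\infty$ for some $p>2$. Then (G) is equivalent to*
$$\lim_{\eta\downarrow0}\ \sup_{f\in\mathcal F}I_f(\eta)=0,\tag{5}$$
*and the Donsker theorem holds uniformly in $k$ if and only if (5) and (J) hold.*

Each entropy in (5) involves the translates of one function only. As an example, take the VC-subgraph class of [5, Section 2.3]. It consists of functions $e^{\gamma s}\mathbb 1_{\{x>s\}}\mathbb 1_O(\theta)$, $s\ge0$, for a fixed $\gamma\in[0,1/2)$. Here $d_f(a,b)\le C|a-b|^{1/2}$ uniformly in $f$, which gives (5). The envelope $e^{\gamma x}$ is nondecreasing and square integrable, so the maximum in $M_n$ is attained at $k=m$ and (J) holds.

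**Proposition 2.3** *Let $Y$ be standard exponential, let $\Theta$ be constant, and let $\mathcal F=\{f\}$. In both of the following cases the hypotheses of [5, Theorem 2] hold.*

*(a) Let $f(x)=|x-1|^{-\gamma}$ with $0<\gamma<1/2$, and $f(1)=0$. Then (G) holds, and the Donsker theorem holds uniformly in $k$ if and only if $\gamma<1/4$.*

*(b) Let $f(x)=\sin(e^{1/x})\mathbb 1_{\{x>0\}}$. Then (J) holds and (G) fails. There are data-driven $\hat k$ such that $\hat k/m\to1$ and $|\mathbb G_{n,\hat k}(f)|\to\infty$ in probability.*

In (a), the small translates of $f$ have an envelope that is infinite on an interval. No overclass containing them is Glivenko–Cantelli, even when $\gamma<1/4$.

## 3 Proofs related to Section 1

We may take $\mathcal F$ countable. Indeed, empirical suprema over $\mathcal F$ and $\check{\mathcal F}$ agree by dominated convergence. A finite partition of $\check{\mathcal F}$ extends to $\mathcal F$ with the same oscillations: put $f$ in a cell containing a sequence that converges pointwise to $f$.

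We write $\mathbb P_u,\mathbb E_u$ for conditioning on $\mathbf U_n=u$, and often drop the index $u$ elsewhere. Constants $c,C$ may change from line to line. Put
$$\mathbb H_n(t,f):=m^{-1/2}\sum_{i\le m}h_{t,f}(\xi_i),\qquad F_t(z,v):=F(\phi(z,t))\mathbb 1_{\{v<t\}}.$$
Then $M_n=m^{-1/2}\max_{i\le m,\,t\in T_n}F_t(\xi_i)$ and
$$\big|\,\|h_{t,\cdot}(\xi)\|_{\mathcal F}-F_t(\xi)\big|\le1+\mathbf P_{u,t}(F).\tag{6}$$
We have $\mathbb K_n(t,\cdot)=\mathbb H_n(V_{(\lfloor mt\rfloor+1)},\cdot)$. The map $t\mapsto V_{(\lfloor mt\rfloor+1)}$ sends $[0,1]$ onto $T_n$ and converges uniformly in probability to the identity. Hence
$$\text{(A) holds if and only if }\ \Omega_n(\delta):=\omega_{T_n}(\mathbb H_n,\delta)\ \text{ is negligible.}\tag{7}$$

### 3.1 Some standard inequalities

Let $S=\sum_iY_i$ be a finite sum of independent centered processes on a countable set, with supremum norm $\|\cdot\|$. Let $\sigma^2$ be the supremum of the variances of the coordinates of $S$. There are universal constants $c,C>0$ such that the following hold for $x>0$.

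- **(I1)** If $\mathbb P(\|S\|>x)\le c$, then $\mathbb E\|S\|\le C(x+\mathbb E\max_i\|Y_i\|)$. This is Hoffmann-Jørgensen's inequality [12, Proposition 6.8], after symmetrization.
- **(I2)** If $\|Y_i\|\le b$, then $\mathbb P\big(\|S\|>C(\mathbb E\|S\|+\sigma\sqrt x+bx)\big)\le e^{-x}$. This is Talagrand's inequality [15]. For Gaussian $S$ the bound holds with $b=0$.
- **(I3)** For $p>2$, $\mathbb P(\|S\|>2\mathbb E\|S\|+x)\le e^{-x^2/(3\sigma^2)}+C_px^{-p}\sum_i\mathbb E\|Y_i\|^p$. See [9].
- **(I4)** If the $Y_i$ are symmetric, then $\mathbb P(\max_i\|Y_i\|>x)\le2\mathbb P(\|S\|>x)$. See [12, Proposition 2.3].

Let $B_P$ be the $P$-Brownian bridge. Under (D1) and (D2), uniformly in $P\in\mathcal P$,
$$\sup_k\mathbb E\|\alpha_{k,P}\|_{\mathcal F}\le C,\qquad \mathbb E\|B_P\|_{\mathcal F}\le C,\qquad \mathbb E\|B_P\|_{\mathcal F_{\delta,P}}\le\limsup_kw_k(\delta).\tag{8}$$
For the first bound, use a net of bounded size when $k$ is large, and the envelope otherwise. The other two follow from the central limit theorem and Fatou's lemma on finite subclasses.

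### 3.2 Proof of Proposition 1.1

**Lemma 3.1** *Assume (C), and (1) for all $t$. Fix $r$ and a finite $\mathcal F'\subset\mathcal F$. Then $(V_j,\mathbb H_n(V_j,f))_{j\le r,f\in\mathcal F'}$ converges in law. In the limit, the $V_j$ are i.i.d. uniform and independent of $\mathbf U$. Given these variables and $\mathbf U$, the other coordinates are centered Gaussian with covariances $\Gamma_{\mathbf U}(V_j,f;V_l,g)$.*

**Proof:** The vector $(V_1,\dots,V_r)$ is independent of $(\mathbf U_n,\xi_{r+1},\dots,\xi_m)$. Fix its value $(t_1,\dots,t_r)$. By (1), the sums $m^{-1/2}\sum_{i>r}h_{t_j,f}(\xi_i)$ satisfy Lindeberg's condition given $\mathbf U_n$, in probability. Their joint conditional characteristic function therefore differs by $o_{\mathbb P}(1)$ from the Gaussian one with covariance $\Gamma_{\mathbf U_n}$. By (C), this covariance matrix converges in law to that given by $\Gamma_{\mathbf U}$. Take expectations and integrate in $(t_1,\dots,t_r)$.

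Finally, for $i,j\le r$, the term $m^{-1/2}h_{V_j,f}(\xi_i)$ vanishes if $i=j$. Otherwise it is $o_{\mathbb P}(1)$, by (1) and conditioning on $V_j$. $\square$

Assume (A). Split $[0,1]$ into short intervals and choose a point $t_j$ in each. Take a finite partition of $\mathcal F$ on whose cells all the $\mathbb K_n(t_j,\cdot)$ oscillate little. The product partition shows that $\mathbb K_n$ is asymptotically tight [19, Theorem 1.5.6].

For $t>0$, let $t^{(r)}$ be the point of $\{V_1,\dots,V_r\}$ nearest to $t$. By (7),
$$\lim_{r\to\infty}\limsup_n\mathbb P\big(\|\mathbb K_n(t,\cdot)-\mathbb H_n(t^{(r)},\cdot)\|_{\mathcal F}>\epsilon\big)=0.$$
Let $n\to\infty$ using Lemma 3.1, and then $r\to\infty$ using the continuity of $\Gamma_u$ in $(s,t)$. This gives finite dimensional convergence, hence weak convergence. By the portmanteau theorem, (A) implies continuity of the limit in $t$. The same theorem gives the converse implication. $\square$

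### 3.3 Proof of Theorem 1

Martingale arguments for concomitants go back to [17]. With the centering $\mathbf Q_{n,k}$ one obtains an exact reverse martingale. Put $X_i:=\phi(Z_i)$.

**Lemma 3.2** *Let $\mathcal A$ be a countable class dominated by $2F$. For $K\le m$ and $x>y\ge0$,*
$$\mathbb P_u\Big(\max_{k\le K}\|S_k\|_{\mathcal A}>2x\Big)\le\frac{\mathbb E_u(\|S_K\|_{\mathcal A}-y)_+}{x-y}.$$

**Proof:** Let $\mathcal H_k:=\sigma(\xi_{(j)},\,j>k)$. Given $\mathcal H_k$, the first $k$ points form an ordered i.i.d. sample from $\Pi_u(\cdot\mid V<V_{(k+1)})$. Thus $\mathbb E_u(S_k(g)\mid\mathcal H_k)=0$. On the other hand,
$$S_K-S_k=\sum_{k<i\le K}\delta_{\phi(Z_{(i)})}-K\mathbf P_{u,V_{(K+1)}}+k\mathbf P_{u,V_{(k+1)}}$$
is $\mathcal H_k$-measurable. So $(S_K-S_k)(g)=\mathbb E_u(S_K(g)\mid\mathcal H_k)$.

As $k$ decreases from $K$ to $0$, the variables $(\|S_K-S_k\|_{\mathcal A}-y)_+$ therefore form a submartingale ending at $(\|S_K\|_{\mathcal A}-y)_+$. Apply Doob's inequality and $\max_k\|S_k\|_{\mathcal A}\le2\max_k\|S_K-S_k\|_{\mathcal A}$. $\square$

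**Step 1: Oscillations in $f$.** Since $\mathbf P_{u,t}\le\mathbf P_{u,1}/t$, condition (1) holds for all $t$. Fix $\eta\in(0,1)$. There is a finite partition of $\mathcal F$ such that the class $\mathcal A$ of differences within cells satisfies $\limsup_n\mathbb P(\|\mathbb G_{n,m}\|_{\mathcal A}>\eta)\le\eta$. By Markov's inequality and (I1),
$$\mathbb E_u\|\mathbb G_{n,m}\|_{\mathcal A}\le C\Big(\eta+m^{-1/2}\mathbb E_u\max_iF(X_i)\Big)$$
outside a set of $u$ whose probability has upper limit at most $\eta/c$. For every $M$, the last term in parentheses is at most $M/\sqrt m+\mathbf P_{u,1}(F^2\mathbb 1_{\{F>M\}})^{1/2}$. It is thus $o_{\mathbb P}(1)$ at $u=\mathbf U_n$. Lemma 3.2 with $y=0$ gives
$$\limsup_n\mathbb P\Big(\sup_t\|\mathbb K_n(t,\cdot)\|_{\mathcal A}>\sqrt\eta\Big)\le C\sqrt\eta.$$
Hence each $\mathbb K_n(t,\cdot)$ is asymptotically tight, and it suffices to prove (A) for a single function $f$.

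**Step 2: Oscillations in $t$.** We have $\mathbb E_u|\mathbb G_{n,m}(f\mathbb 1_{\{F>M\}})|\le\mathbf P_{u,1}(F^2\mathbb 1_{\{F>M\}})^{1/2}$. By Lemma 3.2 and (1), we may therefore assume $|f|\le M$. If $\alpha$ is the empirical process of $\xi_1,\dots,\xi_m$, then
$$\mathbb H_n(t,f)=\alpha\big(f(X)\mathbb 1_{\{V<t\}}\big)-\mathbf P_{u,t}(f)\,\alpha\big(\mathbb 1_{\{V<t\}}\big).$$
The functions $(y,v)\mapsto y\mathbb 1_{\{v<t\}}$, for $y$ in a bounded interval, form a bounded VC-subgraph class. Their $L^2$ increments are $O(|t-s|^{1/2})$. By [19, Theorem 2.8.3], both empirical processes above are bounded in probability and asymptotically equicontinuous in $t$, uniformly in $u$. They vanish at $t=0$.

The map $t\mapsto\mathbf P_{u,t}(f)$ is bounded by $M$ and is $2M/\eta$-Lipschitz on $[\eta,1]$. So (A) follows from (7). The proof of Proposition 1.1 now completes (i).

**Step 3: Proof of (ii).** Condition on $(\mathbf U_n,V_{(K+1)})$ and apply (I3) and (8). For $y$ larger than a constant,
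$$\mathbb P(\|\mathbb G_{n,K}\|_{\mathcal F}>y)\le e^{-cy^2}+CK^{1-p/2}y^{-p}.$$
Integrating this bound and using Lemma 3.2, we get
$$\mathbb P\Big(\max_{k\le K}\|S_k\|_{\mathcal F}>4y\sqrt K\Big)\le Ce^{-cy^2}+CK^{1-p/2}y^{-p}.$$
Summing over $K=2^j\wedge m$, $0\le j\le\lceil\log_2m\rceil$, gives
$$\mathbb P\Big(\max_{k\le m}\|\mathbb G_{n,k}\|_{\mathcal F}>6y\Big)\le Ce^{-cy^2}\log m+Cy^{-p}.$$
Take $y$ to be a large multiple of $\sqrt{\log\log m}$. $\square$

### 3.4 A Gaussian comparison for deterministic thresholds

Assume (D1) and (D2). Fix $u$, an integer $n'\in[m/4,m]$, and a set $T\subset(0,1]$ of at most $m+1$ points. Let $\xi_i$ be i.i.d. with law $\Pi_u$, and put
$$H(t,f):=\frac1{\sqrt{n'}}\sum_{i\le n'}h_{t,f}(\xi_i),\qquad M:=m^{-1/2}\max_{i\le n',\,t\in T}F_t(\xi_i).$$
Let $W(t,f)$ be the isonormal Gaussian process of $L^2(\Pi_u)$ evaluated at $h_{t,f}$. Both $H$ and $W$ are linear in $f$.

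**Lemma 3.3** *There is $\kappa=\kappa(p)>0$ such that, for each $\epsilon>0$,*
$$\mathbb P(\omega_T(H,\delta)>2\epsilon)\le\mathbb P(\omega_T(W,\delta)>\epsilon)+\mathbb P(M>\kappa\epsilon)+o(1).$$
*The same holds with $H$ and $W$ exchanged. The terms $o(1)$, as $m\to\infty$, are uniform in $u,n',T,\delta$.*

**Proof:** All estimates below have the stated uniformity. Fix $a\in(1/p,1/2)$ and an integer $r>1/(ap-1)$. Put $b:=m^a$ and $\eta:=1/\log m$. Since $a(p-1)>1/2$, (D1) gives
$$\sqrt m\,P(F\mathbb 1_{\{F>b\}})\to0,\qquad P(F^2\mathbb 1_{\{F>b\}})\le Cb^{2-p},\qquad P\in\mathcal P.\tag{9}$$
Sudakov's inequality states that $\eta\sqrt{\log N(\eta,\mathcal F,\rho_P)}\le C\,\mathbb E\|B_P\|_{\mathcal F}$. By (8), there are thus maps $\pi_t:\mathcal F\to\mathcal F$, each taking at most $\exp(C\log^2m)$ values, with $\rho_{\mathbf P_{u,t}}(f,\pi_tf)<\eta$. Define
$$\bar H(t,f):=H\big(t,(\pi_tf)\mathbb 1_{\{F\le b\}}\big),\qquad \bar W(t,f):=W\big(t,(\pi_tf)\mathbb 1_{\{F\le b\}}\big).$$

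**Step 1: From $H$ to $\bar H$.** We have
$$(H-\bar H)(t,f)=H\big(t,f\mathbb 1_{\{F>b\}}\big)+H\big(t,(f-\pi_tf)\mathbb 1_{\{F\le b\}}\big).$$
The probability that some $t\in T$ has at least $r$ indices $i$ with $F_t(\xi_i)>b$ is at most $(m+1)(Cm^{1-ap})^r$, which tends to $0$. Outside this event, (9) bounds the first term by $2rM+o(1)$ for all $t$ and $f$.

Condition on the set of indices with $V_i<t$. By Jensen's inequality, adding independent centered terms increases the expected norm of a sum. Hence
$$\mathbb E\sup_f|H(t,f-\pi_tf)|\le w_{n'}(\eta)\to0.$$
By (9), the supremum over $f$ of the second term also has mean $o(1)$. Its standard deviations are $O(\eta)$, and its summands are $O(b/\sqrt m)$. Apply (I2) with $x=2\log m$, and take a union bound over $T$. Altogether,
$$\max_{t\in T}\|(H-\bar H)(t,\cdot)\|_{\mathcal F}\le2rM+o_{\mathbb P}(1).\tag{10}$$

**Step 2: From $W$ to $\bar W$.** We have
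$$(W-\bar W)(t,f)=W(t,f-\pi_tf)+W\big(t,(\pi_tf)\mathbb 1_{\{F>b\}}\big).$$
The process $W(t,\cdot)$ has the law of $\sqrt t\,B_{\mathbf P_{u,t}}$. By (8), the supremum over $f$ of the first term has mean $o(1)$. Its standard deviations are at most $\eta$, so (I2) and a union bound apply as before. The second term ranges over at most $\exp(C\log^2m)$ Gaussian variables, each of variance $O(b^{2-p})$. Hence
$$\max_{t\in T}\|(W-\bar W)(t,\cdot)\|_{\mathcal F}=o_{\mathbb P}(1).\tag{11}$$

**Step 3: From $\bar H$ to $\bar W$.** We use Lindeberg's replacement method, with the smooth maximum and its stability property as in [6]. We can write $\omega_T(\bar H,\delta)=\max_{l\le L}\sum_{i\le n'}y_{il}$, where $\log L=O(\log^2m)$. Here the vectors $y_i\in\mathbb R^L$ are i.i.d. and centered, with $|y_i|_\infty\le Cb/\sqrt m$ and $\mathbb Ey_{il}^2\le C/m$. In law, $\omega_T(\bar W,\delta)$ has the same form, with Gaussian vectors $y_i'$ of the same covariance.

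Let $\lambda:=\log^3m$ and
$$\Lambda(x):=\lambda^{-1}\log\sum_le^{\lambda x_l},\qquad q_l(x):=e^{\lambda(x_l-\Lambda(x))}.$$
Then $0\le\Lambda(x)-\max_lx_l\le\lambda^{-1}\log L\to0$. The $j$th derivative of $s\mapsto\Lambda(x+sy)$ is $\lambda^{j-1}$ times the $j$th cumulant of $l\mapsto y_l$ under the weights $q_l(x+sy)$. Let $\chi$ have three bounded derivatives. For $s\in[0,1]$ it follows that
$$\Big|\frac{d^3}{ds^3}\chi(\Lambda(x+sy))\Big|\le C\lambda^2\sum_lq_l(x+sy)|y_l|^3\le C\lambda^2e^{2\lambda|y|_\infty}\sum_lq_l(x)|y_l|^3.$$
Replace $y_i$ by $y_i'$ one index at a time. The Taylor terms of order at most two cancel in expectation. Since the sum $x$ of the other vectors is independent of $y_i$ and $y_i'$, each replacement costs at most
$$C\lambda^2\max_l\mathbb E\big(e^{2\lambda|y_i|_\infty}|y_{il}|^3+e^{2\lambda|y_i'|_\infty}|y'_{il}|^3\big).$$
The first term has expectation $O(bm^{-3/2})$, because $\lambda b/\sqrt m\to0$. Next, $\mathbb E|y_i'|_\infty=O(\log m/\sqrt m)$, so Gaussian concentration gives $\mathbb Ee^{4\lambda|y_i'|_\infty}=O(1)$. By Cauchy–Schwarz, the second term has expectation $O(m^{-3/2})$. The total cost is $O(\lambda^2b/\sqrt m)$, and therefore
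$$\mathbb E\chi(\omega_T(\bar H,\delta))-\mathbb E\chi(\omega_T(\bar W,\delta))\to0.$$
Choose $\chi$ between the indicators of $(5\epsilon/3,\infty)$ and $(4\epsilon/3,\infty)$. Together with (10) and (11), this proves both inequalities with $\kappa=1/(16r)$. $\square$

### 3.5 Proof of Theorem 2

The thresholds are themselves sample points. We separate them from the summands by random selection, a standard decoupling device (see [7]). Let $I\subset\{1,\dots,m\}$ be chosen by fair coin tosses, independently of everything else. Put
$$T^I:=\{V_j:j\notin I\}\cup\{1\},\qquad H^I(t,f):=m^{-1/2}\sum_{i\in I}h_{t,f}(\xi_i),$$
$$A_n(\delta):=\omega_{T^I}(H^I,\delta),\qquad B_n(\delta):=\omega_{T^I}(\mathbb W_n,\delta),\qquad M^I:=m^{-1/2}\max_{i\in I,\,t\in T^I}F_t(\xi_i).$$

**Step 1: Reduction.** A given pair of thresholds lies in $T^I$ with probability at least $1/4$. If $F_t(\xi_i)>0$ then $t\ne V_i$, so the event $\{i\in I,\ t\in T^I\}$ also has probability at least $1/4$. Applying this to the maximizers gives
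$$\mathbb P(\omega_{T_n}(\mathbb W_n,\delta)>\epsilon)\le4\mathbb P(B_n(\delta)>\epsilon),\qquad \mathbb P(M_n>\epsilon)\le4\mathbb P(M^I>\epsilon).$$
Also $B_n(\delta)\le\omega_{T_n}(\mathbb W_n,\delta)$ and $M^I\le M_n$. So (G) is equivalent to negligibility of $B_n$, and (J) to $M^I=o_{\mathbb P}(1)$.

With probability tending to one, $|I|\ge m/4$. Apply Lemma 3.3 given $\mathcal C:=\sigma(\mathbf U_n,I,(\xi_j)_{j\notin I})$. The normalizations differ by a factor of at most two, so
$$\text{under (J), }A_n\text{ is negligible if and only if (G) holds.}\tag{12}$$

**Step 2: Sufficiency.** Assume (G) and (J). Given $\mathbf U_n$ and the sample, let $(s,t)$ attain $\Omega_n(\delta)$. Let $D$ be the set of at most two indices $j$ with $V_j\in\{s,t\}$. By (6), their contribution to $\mathbb H_n(s,\cdot)-\mathbb H_n(t,\cdot)$ has norm at most $4M_n+C/\sqrt m=o_{\mathbb P}(1)$.

Suppose that the sum over $D^c$ has norm greater than $2\epsilon$. With probability at least $1/4$ we have $I\cap D=\emptyset$. Given this event, $I$ and $D^c\setminus I$ have the same law, and one of the two corresponding sums has norm greater than $\epsilon$. Hence
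$$\mathbb P(\Omega_n(\delta)>3\epsilon)\le8\,\mathbb P(A_n(\delta)>\epsilon)+o(1).$$
Now (12) and (7) give (A).

**Step 3: Necessity.** Assume (A). Replace $(\xi_i)_{i\in I}$ by a copy $(\xi_i')_{i\in I}$ that is independent of it given $\mathcal C$. The new sample has the same law as the old one, and its thresholds still include $T^I$. In the difference of the two processes $\mathbb H_n$, the terms with $i\notin I$ cancel. Put $Y_i(t,f):=m^{-1/2}(h_{t,f}(\xi_i)-h_{t,f}(\xi_i'))$. By (7),
$$\tilde A_n(\delta):=\omega_{T^I}\Big(\sum_{i\in I}Y_i,\delta\Big)\quad\text{is negligible.}$$
On $\{A_n(\delta)>2\epsilon\}$, choose $s,t\in T^I$ with $|s-t|\le\delta$, and $f$, such that $H^I(s,f)-H^I(t,f)>2\epsilon$. Given $\mathcal C$ and the old sample, the same increment for the copy is centered, with variance at most $C$. By Cantelli's inequality it is at most $\epsilon$ with probability at least $\epsilon^2/(C+\epsilon^2)$. Thus
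$$\mathbb P(A_n(\delta)>2\epsilon)\le(1+C\epsilon^{-2})\,\mathbb P(\tilde A_n(\delta)>\epsilon).$$
Let $A_n^*(\delta):=m^{-1/2}\max_{i\in I}\omega_{T^I}(h_{\cdot,\cdot}(\xi_i),\delta)$. The same argument, followed by (I4) given $\mathcal C$, yields
$$\mathbb P(A_n^*(\delta)>2\epsilon)\le2(1+C\epsilon^{-2})\,\mathbb P(\tilde A_n(\delta)>\epsilon).$$
So $A_n$ and $A_n^*$ are negligible.

Split $(0,1]$ into $\lceil1/\delta\rceil$ intervals of length at most $\delta$. Let $T'$ consist of the smallest point of $T^I$ in each interval that meets $T^I$. By (6),
$$M^I\le A_n^*(\delta)+m^{-1/2}\max_{i\in I,\,t\in T'}F_t(\xi_i)+C/\sqrt m.$$
The set $T'$ is $\mathcal C$-measurable. By (D1), the middle term exceeds $\epsilon$ with probability at most $C\lceil1/\delta\rceil\epsilon^{-p}m^{1-p/2}$. Letting $n\to\infty$ and then $\delta\to0$ proves (J). Then (12) gives (G).

The last assertion of the theorem follows from Proposition 1.1, since (D1) implies (1). $\square$

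### 3.6 Proofs of Corollary 1 and Remark 2

The tail condition gives (D1) with $p=3$, and (2) then gives (D2). Condition (J) holds because
$$\mathbb P(M_n>\epsilon)\le m(m+1)\sup_{P\in\mathcal P}P(F>\epsilon\sqrt m)\to0.$$
By (3), for small $\epsilon$, a grid of $\exp(C\epsilon^{-1/\beta})$ thresholds approximates every $h_{u,t,f}$ within $\epsilon$ in $L^2(\Pi_u)$. At each grid point, $\|h_{u,t,f}-h_{u,t,g}\|_{\Pi_u,2}\le\|f-g\|_{\mathbf P_{u,t},2}$. By (2) and $\beta>1/2$, the entropy integral of $\{h_{u,t,f}\}_{t,f}$ in $L^2(\Pi_u)$ thus converges uniformly in $u$. Dudley's bound [19, Corollary 2.2.8] and (3) give (G). $\square$

For Remark 2, take $\mathbf U_n=1/m$, $\mathfrak X=\mathbb R$ and $\mathcal F=\{\mathrm{id}\}$. Let $Z=(\zeta_j)_{j\ge1}$ be i.i.d. Bernoulli with parameter $1/(m\log m)$, independent of $V$. Put $\phi_{1/m}(Z,t):=\sqrt{m/\log m}\,\zeta_{\lceil mt\rceil}$ and $\phi_0:=0$. Then $\mathbf P_{1/m,t}(\mathrm{id}^2)=\log^{-2}m$. So $F^2$ is uniformly integrable, and (D2), (G) and (J) hold. Also $\mathbb K_n(t,\mathrm{id})=o_{\mathbb P}(1)$ for each $t$.

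With probability tending to one, at least $m/10$ thresholds have distinct values of $\lceil mt\rceil$ and at least $m/3$ points below them. Given the $V_i$, the corresponding Bernoulli sums are independent. Each reaches $r:=\lceil\sqrt{\log m}\rceil$ with probability at least $c(3r\log m)^{-r}=m^{-o(1)}$. Hence $\sup_t\mathbb K_n(t,\mathrm{id})\ge1/2$ with probability tending to one, and (A) fails. $\square$

## 4 Proofs related to Section 2

We use two results on a centered Gaussian process $X$ with canonical semimetric $d$.

- **Talagrand's theorem** [12, Theorem 12.9]. The process has a version with bounded, $d$-uniformly continuous paths if and only if its index set is totally bounded and carries a probability measure $\mu$ with
$$\lim_{\eta\downarrow0}\sup_x\int_0^\eta\sqrt{\log(1/\mu(B_d(x,\epsilon)))}\,d\epsilon=0.$$
- **Fernique's theorem** [12, Theorem 13.3]. If $X$ is stationary on $\mathbb R$ and continuous in $L^2$, then, with $C$ universal,
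$$\int_0^\infty\sqrt{\log N(\epsilon,[0,1],d)}\,d\epsilon\le C\,\mathbb E\sup_{[0,1]}|X|.$$

### 4.1 Proof of Proposition 2.2

Write $\rho:=\rho_{\mathbf P_0}$. Since $|d_f-d_g|\le2\rho(f,g)$, Fatou's lemma shows that (5) is the same condition for $\mathcal F$ and $\check{\mathcal F}$. We again take $\mathcal F$ countable.

**Step 1: The hypotheses of Theorem 2.** Let $\Pi_0$ be the law of $((x,\theta),e^{-x})$ under $\mathbf P_0$, and let $\phi_0((x,\theta),t):=(x+\log t,\theta)$. For small $u$, define $\ell(u)$ by $\mathbb P(Y>\ell(u))=u$. By (4), the law $\mathbf P_u$ of the excess $(Y-\ell(u),\Theta)$ has a density $q_u$ with respect to $\mathbf P_0$, and $\|q_u-1\|_\infty\to0$. We may assume $1/2\le q_u\le2$. Then (D1) holds, and the semimetrics $\rho_P$, $P\in\mathcal P$, are within a factor $\sqrt2$ of $\rho$.

For (D2) we use a standard domination argument (compare [13, Theorem 2.3]). For $P\in\mathcal P$, write $\mathbf P_0=(P+P')/2$ with $P'$ a probability measure. A $\mathbf P_0$-sample of size $2k$ contains at least $k$ draws from $P$ with probability at least $1/2$. Center the functions under $\mathbf P_0$. Symmetrization, Jensen's inequality and desymmetrization then give
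$$w_k(\delta)\le C\,\mathbb E\|\alpha_{2k,\mathbf P_0}\|_{\mathcal F_{\sqrt2\delta,\mathbf P_0}}.$$
The Donsker property now yields (D2) [19, Corollary 2.3.12]. Conditioning on the threshold shows that each $\mathbb K_n(t,\cdot)$ is asymptotically $\rho$-equicontinuous, hence asymptotically tight.

Put $\tau_u(t):=e^{\ell(u)-\ell(ut)}$. The numbers $t$ and $\tau_u(t)$ are the probabilities of the same event under $\mathbf P_u$ and $\mathbf P_0$, so $\sup_t|\tau_u(t)-t|\to0$. As functions of the excess,
$$h_{u,t,f}=h_{0,\tau_u(t),f}+(\mathbf P_0-\mathbf P_{ut})(f)\mathbb 1_{\{V<t\}},\qquad\sup_t\|\mathbf P_0-\mathbf P_{ut}\|_{\mathcal F}\to0.\tag{13}$$
Let $\mathbb Z(a,f)$ be the isonormal process of $L^2(dx\otimes\nu)$ evaluated at $f^\circ(\cdot-a,\cdot)$. It is stationary and $L^2$-continuous in $a$. Its increments have standard deviation $d_f(a,b)$ in the first variable and $\rho(f,g)$ in the second. A change of variables shows that
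$$\mathbb K_0(t,f):=\sqrt t\,\mathbb Z(-\log t,f)\tag{14}$$
has covariance $\Gamma_0$. Together with (13), this gives (C). By Theorem 2, it remains to prove that (G) is equivalent to (5).

**Step 2: Reduction to the limit process.** We show that (G) is equivalent to the existence of a version of $\mathbb Z$ for which
$$a\mapsto\mathbb Z(a,\cdot)\text{ is continuous from }[0,1]\text{ to }\ell^\infty(\mathcal F).\tag{15}$$
The second term in (13) contributes to $\mathbb W_n$ a Brownian motion multiplied by a uniformly vanishing factor. For the first term, the covariance forms under $\mathbf P_u$ and $\mathbf P_0$ dominate each other up to a factor two. By Anderson's inequality, the corresponding Gaussian suprema dominate each other stochastically up to a factor $\sqrt2$. So (G) holds if and only if $\omega_{T_n'}(\mathbb K_0,\delta)$ is negligible, where $T_n':=\tau_{\mathbf U_n}(T_n)$ is independent of $\mathbb K_0$.

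Under (15), $\sup_{a\in[0,1]}\|\mathbb Z(a,\cdot)\|_{\mathcal F}$ is a finite Gaussian supremum, hence integrable. Stationarity and $\sum_je^{-j/2}<\infty$ then show that $\mathbb K_0$ is continuous on $[0,1]$, including at $0$. This gives (G).

Conversely, the sets $T_n'$ become dense in probability, and each $\mathbb K_0(\cdot,f)$ is $L^2$-continuous. Approximate finitely many rational times by points of $T_n'$, for finitely many $f$, and then let both finite sets increase. We obtain
$$\mathbb P\big(\omega_{\mathbb Q\cap(0,1]}(\mathbb K_0,\delta)>2\epsilon\big)\le\limsup_n\mathbb P\big(\omega_{T_n'}(\mathbb K_0,2\delta)>\epsilon\big).$$
Since $\mathcal F$ is pregaussian, each $\mathbb Z(a,\cdot)$ is almost surely bounded. Hence (G) implies (15).

**Step 3: (5) implies (15).** The idea is that of Fernique's theorem on vector valued stationary processes; see [12, Chapter 13]. Let $\mu$ be the measure on $(\mathcal F,\rho)$ given by Talagrand's theorem, and put $N_f:=N(\epsilon/2,[0,1],d_f)$.

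Some closed $d_f$-ball of radius $\epsilon/2$ meets $[0,1/2]$ in a compact set $D$ of Lebesgue measure at least $1/(2N_f)$. By stationarity, $d_f(0,h)\le\epsilon$ for $h\in D-\min D$. For each $a\in[0,1]$, one of the sets $a\pm(D-\min D)$ lies in $[0,1]$.

The canonical distance between $(a,f)$ and $(b,g)$ is at most $d_f(a,b)+\rho(f,g)$. Therefore
$$(\mathrm{Leb}\otimes\mu)\big(B((a,f),2\epsilon)\big)\ge\frac{\mu(B_\rho(f,\epsilon))}{2N_f}.$$
As $\mathcal F$ is totally bounded for $\rho$, we have $\sup_fd_f(0,h)\to0$ when $h\to0$. So $[0,1]\times\mathcal F$ is totally bounded, and (5) and Talagrand's theorem give (15).

**Step 4: (15) implies (5).** By dominated convergence, $\mathbb E\,\omega_{[0,1]}(\mathbb Z,\delta)\to0$ as $\delta\to0$. Fernique's theorem gives $I_g(\infty)<\infty$ for each $g$. Using a grid of mesh $\delta$, it also gives
$$I_{f-g}(\infty)\le C\,\mathbb E\sup_{a\in[0,1]}|\mathbb Z(a,f-g)|\le C\Big(2\,\mathbb E\,\omega_{[0,1]}(\mathbb Z,\delta)+(1+\delta^{-1})\rho(f,g)\Big).$$
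So for each $\epsilon'>0$ there is a finite $\mathcal F'\subset\mathcal F$ such that every $f$ has some $g\in\mathcal F'$ with $I_{f-g}(\infty)\le\epsilon'$. Since $d_f\le d_g+d_{f-g}$, intersecting covers gives
$$N(4\epsilon,[0,1],d_f)\le N(\epsilon,[0,1],d_g)\,N(\epsilon,[0,1],d_{f-g}).$$
Thus $\sup_fI_f(4\eta)\le4\max_{g\in\mathcal F'}I_g(\eta)+4\epsilon'$, which proves (5). $\square$

### 4.2 Proof of Proposition 2.3

Here $\mathbf P_u=\mathbf P_0$ for all $u$, and $\mathbf P_0(F^p)<\infty$ for some $p>2$. So the hypotheses of [5, Theorem 2] and of Proposition 2.2 hold. The $m$ excesses $X_i$ over $Y_{n-m:n}$ are i.i.d. standard exponential.

**(a)** Splitting the integral at distance $2h$ from $0$ and from $1$ gives $d_f(0,h)=O(h^{1/2-\gamma})$. Hence (5) holds. If $\gamma<1/4$, then $\mathbf P_0(F>x)=o(x^{-4})$, and (J) holds as in Section 3.6.

Now let $\gamma\ge1/4$. Let $L$ count the ordered pairs $i\ne j$ with $|X_i-X_j-1|\le m^{-2}$. Then $\mathbb EL\to e^{-1}$. Disjoint pairs give independent events, and the pairs $(i,j)$ and $(j,i)$ exclude each other. Two pairs sharing exactly one index are both counted with probability at most $4m^{-4}$. Thus
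$$\mathbb EL^2\le\mathbb EL+(\mathbb EL)^2+O(1/m),$$
and $\liminf_n\mathbb P(L>0)\ge1/(1+e)$. On $\{L>0\}$ we have $M_n\ge m^{2\gamma-1/2}\ge1$ almost surely, so (J) fails.

**(b)** Condition (J) holds because $f$ is bounded. Let $\psi(x):=e^{1/x}$, which is completely monotone, and let $x_h:=1/\log(1/h)$ for small $h$. The function $(f(x+h)-f(x))^2-1$ is a linear combination of the cosines of
$$2\psi(x),\qquad2\psi(x+h),\qquad\psi(x)\pm\psi(x+h).$$
On $(0,x_h]$ these phases have monotone derivatives of modulus at least $cx_h^{-4}$. For the difference, this follows from $h\psi''(x_h+h)\ge cx_h^{-4}$. Van der Corput's first derivative estimate gives
$$\int_0^{x_h}(f(x+h)-f(x))^2dx=x_h+O(x_h^4).$$
For $x\ge2x_h$ we have $|f(x+h)-f(x)|\le h|\psi'(2x_h)|=\sqrt h/(4x_h^2)$. Moreover, $d_f(0,h)$ differs from $\|f(\cdot+h)-f\|_{\mathbf P_0,2}$ by $O(\sqrt h)$. Therefore
$$d_f(0,h)^2\asymp1/\log(1/h),\qquad h\to0.$$
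It follows that $\log N(\epsilon,[0,1],d_f)\ge c\epsilon^{-2}$ for small $\epsilon$. So (5) and (G) fail.

By Fernique's theorem, stationarity and the Gaussian zero–one law, $\mathbb K_0(\cdot,f)$ is almost surely unbounded on any given countable dense subset of $[1-\delta,1]$. Apply Lemma 3.1 and let $r\to\infty$. For each $\delta\in(0,1)$ we get
$$\max_{(1-\delta)m\le k\le m}|\mathbb G_{n,k}(f)|\to\infty\quad\text{in probability.}$$
The same then holds along some sequence $\delta_n\to0$, and we take $\hat k$ to be a maximizer.

It remains to check (3), as used in Remark 1. By (14), for $s<t$,
$$\|h_{u,s,f}-h_{u,t,f}\|_{\Pi_u,2}\le\sqrt s\,d_f(0,\log(t/s))+C\sqrt{t-s}.$$
Either $s\le\sqrt{t-s}$ or $\log(t/s)\le\sqrt{t-s}$. So (3) holds with every $\beta>0$ in case (a), and with $\beta=1/2$ in case (b). In case (a) with $\gamma=1/4$, we also have $\mathbf P_0(F>x)=O(x^{-4})$. $\square$
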